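# A sharp threshold for identifying linear causal systems from differently confounded experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of one causal system often disagree because each has hidden confounders of its own. We determine how much random confounding of this kind can be tolerated. The system is linear, its feedback loops (if any) have gain below one, and its coefficients and measured variables are the same in $k$ experiments. The context of experiment $e$ changes the noise variances and confounds each pair of variables independently with probability $p_e\in(0,1)$, with generic strengths. Put

$$Q=\sum_e(1-p_e)-1+\prod_e p_e .$$

With probability tending to one as the number of variables grows, the following holds. If $Q>2$, every such system is the unique least confounded explanation of its exact covariance matrices. If $Q<2$, a continuum of systems, feedback allowed, fits the same matrices, even when the confounded pairs are revealed. The system may be dense, Gaussian and unfaithful, and may contain arbitrary constant confounders. For non-random contexts with generic strengths, it suffices that each pair escapes contextual confounding in four experiments, or in three if the system is known to be acyclic.

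## 1 Introduction

A dependence found in one study is often missing from the next. Claassen and Heskes [1] explained this by separating a constant causal *system* from a changing *context* of hidden external causes. Their MCI algorithm combines conditional independences from different experiments into causal relations that none of them shows separately. In simulations they found that random context helps at first and eventually swamps the system. This raises a basic question: how confounded can the experiments be before they no longer determine the system?

Methods that combine independence models [1, 2] need some independences to survive. For linear systems with constant coefficients there is more information, because covariance matrices can be compared across experiments. Identification from changing variances goes back to source separation and econometrics [3, 4]. The closest causal result is backShift [5], which identifies cyclic systems with hidden confounders from three experiments. It requires the external influences on different variables to be uncorrelated, so the context may not confound any pair.

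Taeb et al. [6] allow changing confounders in acyclic systems. Their guarantees assume either a few latent variables with dense effects or approximate knowledge of the latent perturbations. Other recent work uses identifiable representation learning [7], heteroscedastic covariance restrictions [8], or sparsest representations of confounded Gaussian models [9]. The hope that studies with unrelated biases can correct one another is known in epidemiology as triangulation [10]. Majority rules for partly invalid instruments [11] are in the same spirit.

In this article every experiment may confound most pairs of variables, at unknown locations. A positive fraction of the pairs may be confounded in all experiments. The main result locates the exact point at which random context swamps a linear system. For example, if each context confounds 90% of the pairs, then for large systems thirty experiments suffice and twenty-nine do not.

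Sections 2 and 3 introduce the model. Section 4 treats acyclic systems. Section 5 introduces a parsimony criterion that also handles feedback, and section 6 gives the threshold. All proofs are in the appendix.

## 2 Linear model preliminaries

Let $V=\{1,\dots,n\}$ index the measured variables. A *coefficient matrix* $B$ has zero diagonal, and $B_{ij}$ is the direct effect of $X_j$ on $X_i$. Following [5], we require that $I-B$ is invertible and that the product of the coefficients around each directed cycle has absolute value below one. We call such a matrix *admissible*. Every acyclic $B$ is admissible. Write $A=(I-B)^{-1}$.

A matrix is *monomial* if it has exactly one nonzero entry in each row and column. We write $\mathbf 1_i$ for the $i$-th unit vector.

A *tuple* $M=(M_1,\dots,M_k)$ consists of one symmetric matrix per experiment. It is *constant* if all $M_e$ are equal. For square matrices $S$ and $H$ put

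$$SMS^\top=(SM_eS^\top)_e,\qquad H\cdot M=(HM_e+M_eH^\top)_e .$$

The tuple with $\Delta$ in position $f$ and zeros elsewhere is denoted $\Delta^{(f)}$.

## 3 Modeling the experiments

As in [1], the context of an experiment is a set of independent hidden nodes with links into the system. In experiment $e$,

$$X=BX+\xi_0+\xi_e .$$

The term $\xi_0$ collects the system's own noise and hidden variables. Its covariance $\Omega_0$ is an arbitrary positive semidefinite matrix, the same in all experiments. The term $\xi_e$ comes from the context, is uncorrelated with $\xi_0$, and has positive definite covariance $\Gamma_e$. We are given only the exact covariance matrices

$$\Sigma_e=A(\Omega_0+\Gamma_e)A^\top,\qquad e=1,\dots,k .$$

**Definition 1.** A pair $ij$ is *confounded* in experiment $e$ if one context node contributes to both coordinates $i$ and $j$ of $\xi_e$. Otherwise the pair is *clean* in $e$, and $\Gamma_e[i,j]=0$. The *free entries* of $\Gamma=(\Gamma_e)_e$ are its diagonal entries and its entries at confounded pairs.

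"Almost every $\Gamma$" refers to Lebesgue measure on the free entries. This covers almost all link strengths whenever each variable and each confounded pair has a context node of its own. A clean pair may still be confounded inside the system, through $\Omega_0$.

We also consider the *closed variant*, in which it is known that $\Omega_0=0$. All noise is then counted as context.

## 4 Acyclic systems in arbitrary context

The true residuals $(I-B)X$ have covariance $\Omega_0+\Gamma_e$. Their covariance on a pair therefore repeats across all experiments in which that pair is clean. For acyclic systems, three repetitions already characterize the truth.

**Theorem 1.** Let $B$ be acyclic, and let every pair be clean in at least three experiments. Fix $B$, $\Omega_0$ and the off-diagonal entries of $\Gamma$ arbitrarily. For almost all diagonal entries of $\Gamma$, $B$ is the only acyclic $B'$ for which every off-diagonal entry of $(I-B')\Sigma_e(I-B')^\top$ takes the same value in at least three experiments.

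In the closed variant, two clean experiments per pair suffice, with the criterion that every off-diagonal entry vanishes in at least two experiments.

The clean experiments need not be known and may differ from pair to pair. Three cannot be lowered to two in the general model. With two variables and two experiments, one can solve for a coefficient in either direction that makes the residual covariance repeat.

As an example, take a closed system that is a complete acyclic graph on four variables. Let three experiments confound the pairs $\{12,34\}$, $\{13,24\}$ and $\{14,23\}$, respectively. Generically no conditional independence holds in any of them, so MCI returns nothing. The assumption of backShift fails in all three. Theorem 1 identifies the causal order and all six coefficients.

## 5 The least confounded explanation

To allow feedback, we compare candidates by how much contextual confounding they need.

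**Definition 2.** For a candidate $B'$, let $m_{ij}(B')$ be the largest number of experiments that agree on entry $[i,j]$ of $(I-B')\Sigma_e(I-B')^\top$. In the closed variant, let it be the number of experiments in which this entry is zero. The *cost* of $B'$ is

$$\sum_{i<j}\bigl(k-m_{ij}(B')\bigr).$$

We say that $\Gamma$ *identifies every system* if, for every admissible $B$ and every $\Omega_0$ allowed by the variant, $B$ is the unique admissible matrix of least cost.

The cost counts the combinations of a pair and an experiment that must be declared confounded. The system is chosen after $\Gamma$, so its coefficients may be tuned in any way.

A *pattern* $C$ assigns a set $C_{ij}$ of experiments to each pair. Its *pattern space* consists of the tuples $M$ for which $M_e[i,j]$ is the same for all $e\in C_{ij}$. In the closed variant this common value must be zero. Let $L$ be the pattern space of the true clean experiments.

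Then $\Gamma\in L$, and $H\cdot M\in L$ whenever $M\in L$ and $H$ is diagonal. Call $\Gamma$ *rigid* if $H\cdot\Gamma\in L$ holds only for diagonal $H$. The next lemma reduces the comparison with any competitor, however distant, to linear algebra at $\Gamma$.

**Lemma 1.** Suppose almost every $\Gamma$ is rigid. Then almost every $\Gamma$ has the following property. For any system $(B,\Omega_0)$ and any admissible $B'$ that costs at most as much as $B$, put $S=(I-B)(I-B')^{-1}$. There is a pattern space $L'$ with $\dim L'=\dim L$ and

$$SL'S^\top\subseteq L+\{H\cdot\Gamma:H\in\mathbb R^{n\times n}\}.\tag{1}$$

Moreover, if $S$ is monomial then $B'=B$.

**Theorem 2.** If every pair is clean in at least four experiments (three in the closed variant), then almost every $\Gamma$ identifies every system.

## 6 Random context

Under random context, many pairs are clean in too few experiments for Theorem 2, and some are never clean. It turns out that only the average matters.

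Fix $k$ and $p_1,\dots,p_k\in(0,1)$. Let each pair be confounded in experiment $e$ with probability $p_e$, independently over pairs and experiments. Put

$$Q=\sum_e(1-p_e)-1+\prod_ep_e,\qquad\text{or}\qquad Q=\sum_e(1-p_e)\ \text{ in the closed variant.}$$

This is the expected number of linear constraints that $L$ places on one pair.

**Theorem 3.** With probability tending to one as $n\to\infty$, the confounded pairs are such that the following holds for almost every $\Gamma$.

1. If $Q>2$, then $\Gamma$ identifies every system.
2. If $Q<2$, then for every admissible $B$ and every allowed $\Omega_0$ there is a manifold of admissible matrices $B'$ through $B$, of dimension at least $(2-Q-o(1))\binom n2$. Each such $B'$ produces the same $\Sigma_1,\dots,\Sigma_k$, with a suitable $\Omega_0'$ and positive definite $\Gamma_e'$ that vanish on the same clean pairs.

Part 2 is a parameter count, since each pair carries two unknown coefficients. Part 1 says that this count is the only obstacle. In particular, not knowing which pairs are confounded does not move the threshold.

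The proof of part 1 has two main steps. First, context links carry information from pairs with surplus constraints to pairs with too few. A geometric construction distributes the constraints with almost no waste, which gives rigidity all the way down to $Q=2$. Second, by (1), each column $s$ of a competitor $S$ gives a rank-one change $ss^\top$ in a single experiment that the true model can absorb to first order. We show that this forces $s$ to be sparse, and then $S$ to be monomial.

## 7 Conclusion

For linear systems with constant coefficients, the swamping observed in [1] has an exact counterpart. While $Q>2$, generic random contexts determine the whole graph and every direct effect, including those between variables that are confounded in every experiment. Once $Q<2$, the covariance matrices no longer determine the system.

These are identifiability results. They assume exact covariances on a common set of variables, and they give no efficient algorithm for minimizing the cost. The lower bound concerns the class of all admissible systems. Prior knowledge that the system is acyclic or sparse may lower the threshold.

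## Appendix – proofs

In the closed variant we append a dummy experiment, in which every pair is clean and every tuple has the zero matrix. Let $K$ be the number of experiments including the dummy, if present. In both variants a pattern space then has codimension $\sum_{i<j}\max(|C_{ij}|-1,0)$.

Call $\Gamma$ *generic* if its free entries are algebraically independent over $\mathbb Q$. Almost every $\Gamma$ is generic. A matrix whose entries are rational polynomials in the free entries attains its maximal rank at every generic $\Gamma$. We may therefore prove full rank by specializing the free entries, without regard to positivity.

### Theorem 1

Let $\mathbb F$ be the field generated by the entries of $B$ and $\Omega_0$ and the off-diagonal entries of $\Gamma$. It is countable, so outside a null set the $kn$ numbers $\Gamma_e[v,v]$ are algebraically independent over $\mathbb F$.

The true $B$ meets the criterion. Let $B'$ meet it too, and number the variables in a causal order of $B'$. Let $a_j$ and $t_j$ be the rows of $A$ and of $T=(I-B')A$. Then $t_j=a_j-\sum_{i<j}c_it_i$ for some reals $c_i$ depending on $j$.

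We show by induction that $t_1,\dots,t_j$ have entries in $\mathbb F$ and disjoint supports. Assume this for $j-1$. Let $J$ be the set of $i<j$ for which the supports of $t_i$ and $t_j$ meet. If $i\notin J$ and $t_{iv}\ne0$, then $c_i=a_{jv}/t_{iv}\in\mathbb F$.

For each $i\in J$ there are a number $\kappa_i$ and three experiments with

$$t_i(\Omega_0+\Gamma_e)t_j^\top=\kappa_i .$$

Each is a nontrivial affine equation in the numbers $\Gamma_e[v,v]$, $v\in\operatorname{supp}t_i$, over the field $\mathbb F'=\mathbb F(c_i,\kappa_i:i\in J)$. These $3|J|$ equations involve disjoint sets of unknowns. The field $\mathbb F'$ has transcendence degree at most $2|J|$ over $\mathbb F$. Hence $kn\le kn-3|J|+2|J|$, so $J=\emptyset$. In the closed variant $\kappa_i=0$, and the count reads $kn\le kn-2|J|+|J|$. This completes the induction.

So $T$ has $n$ nonzero rows with disjoint supports and is monomial. As $B$ is acyclic, no nontrivial row permutation of $I-B$ has a diagonal free of zeros. Since $I-B'=T(I-B)$ has unit diagonal, $T=I$. $\square$

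### Lemma 1

Choose for each pair a set of experiments attaining $m_{ij}(B')$, and let $L'$ be the resulting pattern space. The cost inequality gives $\dim L'\le\dim L$. By construction $(\Omega_0+\Gamma_e)_e\in SL'S^\top$. In the general model every pattern space contains the constant tuples. So in both variants

$$\Gamma\in SL'S^\top .$$

This relation no longer mentions the system.

For a pattern space $L'$, consider the map $\Phi_{L'}(S,M)=SMS^\top$ on $GL_n\times L'$. Its differential at $(S,M)$ has image

$$S\bigl(L'+\{H\cdot M:H\in\mathbb R^{n\times n}\}\bigr)S^\top .$$

Diagonal $H$ contribute nothing, so the rank is at most $n^2-n+\dim L'$. By rigidity, $\Phi_L$ has rank $d=n^2-n+\dim L$ almost everywhere.

Let $Y$ be the union of the images of the finitely many $\Phi_{L'}$ with $\dim L'\le\dim L$. It is semialgebraic of dimension $d$. Let $Y_0\subseteq Y$ consist of the points near which $Y$ is not a $d$-dimensional $C^1$ submanifold, together with the images of points where one of these maps has rank below $d$. By stratification [12], $Y_0$ lies in a semialgebraic set of dimension below $d$. Hence $\Phi_L^{-1}(Y_0)$ is null.

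The set $Y_0$ is invariant under $M\mapsto SMS^\top$, so $L\cap Y_0$ is null in $L$. In the closed variant, $L$ is exactly the space of free entries. In the general model, $L$ is the sum of that space and the constant tuples, and $Y_0$ is invariant under adding constant tuples. In both cases almost every $\Gamma$ lies outside $Y_0$.

Take such a $\Gamma$, and write $\Gamma=\Phi_L(I,\Gamma)=\Phi_{L'}(S,M)$. Both differentials have rank $d$, so both have the tangent space of $Y$ at $\Gamma$ as their image. This gives (1) and $\dim L'=\dim L$. (Comparing tangent spaces is a standard device in generic identifiability; see e.g. [13].)

The last claim is the argument of [5]. For admissible $B$, the identity is the unique row permutation of $I-B$ that maximizes the absolute product of the diagonal. Row scaling preserves this property. So a monomial $S$ must be diagonal, and the unit diagonals give $S=I$. $\square$

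### Theorem 2

Fix a real experiment $f$ and ignore it. Every pair is still clean in three experiments, counting the dummy. Specialize $\Gamma$ to diagonal matrices with generic diagonals. The remaining constraints on $H\cdot\Gamma$ say that

$$H_{ij}\Gamma_e[j,j]+H_{ji}\Gamma_e[i,i]$$

takes one value in three experiments. The three points $(\Gamma_e[j,j],\Gamma_e[i,i])$ are not collinear, so $H_{ij}=H_{ji}=0$.

The constraints not involving $f$ therefore force $H$ to be diagonal for generic $\Gamma$ as well. In particular $\Gamma$ is rigid, and Lemma 1 applies.

Let $s=S\mathbf 1_v$ be a column of $S$. Since $(\mathbf 1_v\mathbf 1_v^\top)^{(f)}\in L'$, (1) gives an $H$ with $H\cdot\Gamma+(ss^\top)^{(f)}\in L$. This $H$ is diagonal, so $(ss^\top)^{(f)}\in L$. Thus $s_is_j=0$ whenever $ij$ is clean in $f$. Letting $f$ vary shows that $s$ has only one nonzero entry. So $S$ is monomial and $B'=B$. $\square$

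### Theorem 3, part 2

By the law of large numbers, $\operatorname{codim}L=(Q+o(1))\binom n2$ with probability tending to one.

Put $\Omega=(\Omega_0+\Gamma_e)_e$. The rank of $\Phi_L$ at $(A,\Omega)$ equals its rank at $(I,\Gamma)$, which is maximal for generic $\Gamma$. By the constant rank theorem, the fibre through $(A,\Omega)$ is locally a manifold of dimension at least $n^2-\operatorname{codim}L$.

A point $(A',M)$ of the fibre is determined by $W=A'^{-1}$. The set of these $W$ is invariant under row scaling. Normalizing the diagonal of $W$ to one leaves a manifold of matrices $I-B'$ of dimension at least $n^2-n-\operatorname{codim}L$. Near $B$ they are admissible.

It remains to check positivity. In the general model, first move a small multiple of $I$ from every $\Gamma_e$ into $\Omega_0$, so that all are positive definite. Every $M\in L$ near $\Omega$ then splits into a positive definite $\Omega_0'$ and positive definite $\Gamma_e'$ with the required zeros. In the closed variant take $\Gamma'=M$. $\square$

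### Theorem 3, part 1: preparation

Let $Q>2$, so that $K\ge4$. Keep the dummy experiment last. Call a pair *usable* in $e<K$ if it is clean in $e$ and in some later experiment. This has probability

$$w_e=(1-p_e)\Bigl(1-\prod_{g>e}p_g\Bigr)\in(0,1),$$

where the dummy has $p_g=0$. Every clean experiment of a pair except the last is usable, so $\sum_ew_e=Q$.

The space $L$ is defined by one equation for each pair $ij$ usable in $e$:

$$E(e,i,j):\qquad M_e[i,j]=M_g[i,j],\quad g\text{ the last clean experiment of }ij .$$

If $h_i$ denotes row $i$ of $H$, then

$$(H\cdot\Gamma)_e[i,j]=h_i\,\Gamma_e[\cdot,j]+h_j\,\Gamma_e[\cdot,i].$$

The diagonal of $H$ does not enter the equations, because $\Gamma$ vanishes on clean pairs.

Fix $\eta>0$ with

$$(1-\eta)^2Q>2,\qquad K\eta<Q-w_1-1,\qquad 3\eta<w_2p_2 .$$

The *status* of a pair is its set of clean experiments. By Chernoff's inequality and a union bound, the following hold with probability tending to one.

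- **(R1)** Fix a constant $r$. For any $r$ nodes, prescribe the statuses of the $r$ pairs joining them to a further node. In every initial segment of $V$, the number of further nodes with these statuses is within $o(n)$ of its expectation.
- **(R2)** Between any two disjoint sets of at least $\log^2n$ nodes, the proportion of pairs with a given status is within $o(1)$ of its probability.

From here on $\Gamma$ is generic.

**Lemma 2.** Fix $Z\subseteq V$ with $|Z|\le\eta n$. Except with probability $\exp(-\Omega(n^{0.1}))$, the equations $E(e,i,j)$ with $i,j\notin Z$, applied to $H\cdot\Gamma$, have full column rank in the off-diagonal entries of the rows $h_i$, $i\notin Z$.

*Proof.* Let $m=n-|Z|$, $N=\lceil m^{0.9}\rceil$ and $\sigma=m/N$.

*Step 1: levels.* We construct levels $b_e(i)\in\{1,\dots,N\}$, for $e<K$ and $i\notin Z$, independently of the confounded pairs, such that:

- **(a)** for each $e$, each level contains $(1+o(1))\sigma$ nodes;
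- **(b)** $QN/2\le\sum_ew_eb_e(i)\le QN/2+Q$ for all $i$;
- **(c)** $\max_e(b_e(i)-b_e(l))\to\infty$, uniformly over $i\ne l$.

Since $w_e<Q/2$, there is a nondegenerate plane polygon with side lengths $w_e$. So there are unit vectors $u_e$ that span the plane and satisfy $\sum_ew_eu_e=0$. Consequently $\max_e\langle x,u_e\rangle\ge c|x|$ for some $c>0$.

Let $\mu$ be the projection of the uniform distribution on the unit sphere to the unit disc. By Archimedes' theorem each $\langle x,u_e\rangle$ is uniform on $[-1,1]$. (This is a classical way to obtain uniform variables with a constant weighted sum; see [14] for the general theory.) Give a point $x$ the levels $\lceil N(1+\langle x,u_e\rangle)/2\rceil$. Then (b) holds.

The density of $\mu$ is proportional to $(1-|x|^2)^{-1/2}$, so any disc of radius $\rho$ has measure $O(\rho^{3/2})$. Put $\rho=(\log m)/N$. Draw $m+N$ independent points, discard each one that lies within $\rho$ of an earlier draw, and assign the first $m$ survivors to the nodes. Then (c) holds. The expected number of discards is $O(m^2\rho^{3/2})=o(N)$, so with high probability there are enough survivors.

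Suppose some level loses five points. Link each to an earlier draw within distance $\rho$. This gives a forest with five edges and at most five roots, all within $\rho$ of the strip that defines the level. For a given level this has probability

$$O\bigl((m\rho)^5(m\rho^{3/2})^5\bigr)=m^{-5/4+o(1)} .$$

There are $O(m^{0.9})$ levels, so with high probability none loses five points. Chernoff's inequality, applied to the first $m$ draws and to all draws, now gives (a). Fix one successful outcome, and put $b_e(l)=0$ for $l\in Z$.

*Step 2: assigning unknowns to levels.* Fix $i\notin Z$. For each $e$ and each level $a$ with $1\le a<b_e(i)$, create a bin $(e,a)$ of capacity $\lfloor(1-\eta)w_e\sigma\rfloor$. A node $l\ne i$ may enter this bin if $b_e(l)<a$. We check Hall's condition for placing all $n-1$ nodes.

Let $T$ be a nonempty set of such nodes, disjoint from $Z$. Put

$$\theta_e=\min_{l\in T\cup\{i\}}b_e(l),\qquad\delta=\sum_ew_e\bigl(b_e(i)-\theta_e\bigr).$$

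The bins open to $T$ have total capacity at least $(1-\eta-o(1))\sigma(\delta-Q)$. By (a), the average of $b_e(l)-\theta_e$ over $T\cup\{i\}$ is at least $|T|/((2+o(1))\sigma)-1$. Summing with weights $w_e$ and using (b) gives

$$\delta\ge\frac{Q|T|}{(2+o(1))\sigma}-2Q .$$

By (c), $\delta\to\infty$ uniformly. So the capacity is at least $(1-\eta-o(1))Q|T|/2\ge|T|$.

If $T$ meets $Z$, all bins are open to it. By (b), their capacity is at least $(1-\eta-o(1))Qm/2\ge n$. Hence a placement exists. Fix one for each $i$.

*Step 3: matching.* Now reveal the confounded pairs. Consider one $i$ and one bin $(e,a)$. The number of nodes $j$ with $b_e(j)=a$ and $ij$ usable in $e$ reaches the capacity of the bin, except with probability $e^{-\Omega(\sigma)}$.

The pairs between these $j$ and the nodes $l$ placed in the bin do not contain $i$. They are therefore still confounded in $e$ independently with probability $p_e$. The confounded ones contain a matching that covers all these $l$, except with probability $e^{-\Omega(\sigma)}$. Here we use that a random bipartite graph with sides of size $\kappa$ and fixed edge probability lacks a perfect matching with probability $e^{-\Omega(\kappa)}$ [15]. Take a union bound over all $i$ and all bins.

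*Step 4: degeneration.* Set $\Gamma_K=0$. For $e<K$, set

$$\Gamma_e[j,l]=t^{\,eN+\max(b_e(j),b_e(l))}\,y_{e,jl}$$

if $jl$ is confounded in $e$ and $b_e(j)\ne b_e(l)$. Set all other entries to zero. The $y_{e,jl}$ are distinct indeterminates.

Keep the equations $E(e,i,j)$ with $i,j\notin Z$ and $b_e(j)<b_e(i)$. Divide each by $t^{eN+b_e(j)}$ and let $t\to0$. The terms from $h_j$ and from the later experiment vanish, leaving

$$\sum_{l:\ b_e(l)<b_e(j),\ jl\text{ confounded in }e}H_{il}\,y_{e,jl}=0 .$$

The limit system splits into one block for each $i$. Within a block the nonzero coefficients are distinct indeterminates. Step 3 matches each unknown $H_{il}$, $l\ne i$, to its own equation. So every block has full column rank, and hence so does the original system. $\square$

**Lemma 3.** Assume (R1) and (R2). For every $Z$ with $|Z|\le\eta n$ and every $i\in Z$, the equations $E(e,i,j)$ with $e\ge2$ and $j\notin Z$ have full column rank in the off-diagonal entries of $h_i$.

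*Proof.* Replace each $\Gamma_e$ by $t^e\Gamma_e$, divide $E(e,i,j)$ by $t^e$, and let $t\to0$. The coefficient matrix now has rows $(e,j)$, columns $l\ne i$, and entries $\Gamma_e[l,j]$.

By (R1) it has at least $(Q-w_1-K\eta-o(1))n$ rows, which exceeds $n$ by a constant factor. Each column has at least $(w_2p_2-\eta-o(1))n\ge\eta n$ nonzero entries. By (R2), any set of more than $\eta n$ columns has a nonzero entry in all but $K\log^2n$ rows. Hall's theorem gives a matching that covers all columns.

The matching contributes a monomial to a maximal minor. Since $\Gamma_e$ is symmetric, we must check that this monomial does not cancel. For each $e$, draw an arrow $j\to l$ when row $(e,j)$ is matched to column $l$. Another matching with the same rows and the same monomial uses the same undirected edges, with the same out-degrees. It therefore differs by reversing directed cycles. Such a reversal multiplies the permutation by the square of a cycle, which preserves its sign. So the minor is nonzero. $\square$

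Fix an integer $r>2/(\eta w_1p_1)$. For disjoint $r$-sets $J_1,J_2$, let $Z_0$ be the first $\lfloor\eta n/2\rfloor$ nodes outside $J_1\cup J_2$. With probability tending to one, (R1) and (R2) hold, and the conclusion of Lemma 2 holds simultaneously for all sets $Z_0\cup J_2$ and all sets of size at most $4\lceil\log^2n\rceil$. Assume this from now on.

**Lemma 4.** If $H\cdot\Gamma+(ss^\top)^{(1)}\in L$ for a real matrix $H$ and a real vector $s$, then $H$ is diagonal.

*Proof.* We may change the diagonal of $H$ freely. Start with diagonal zero.

*Step 1: no submatrix $H[J_1,J_2]$ with disjoint $r$-sets $J_1,J_2$ is nonsingular.* Suppose one is, and put $Z=Z_0\cup J_2$. Let $\mathbb F$ be the field generated by the coordinates of $s$ and by all free entries except the $\Gamma_1[l,i]$ with $l\in J_2$ and $i\in Z_0$.

By Lemma 2, the rows $h_j$, $j\notin Z$, are the unique solution of a linear system over $\mathbb F$. So their entries lie in $\mathbb F$. By Lemma 3, whose equations do not involve experiment 1, the same holds for the rows in $Z$.

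For $i\in Z_0$ and $j\in J_1$ with $ij$ usable in experiment 1, the equation $E(1,i,j)$ now gives

$$\sum_{l\in J_2}H_{jl}\,\Gamma_1[l,i]\in\mathbb F .$$

Let $r_i$ be the rank of the submatrix of $H[J_1,J_2]$ formed by these rows $j$ and by the columns $l$ that are confounded with $i$ in experiment 1. The omitted free entries satisfy $\sum_ir_i$ independent affine equations over $\mathbb F$. Adjoining $s$ lowers their transcendence degree by at most $n$. Hence $\sum_ir_i\le n$.

On the other hand, keep each row of a nonsingular $r\times r$ matrix with probability $w_1$ and each column with probability $p_1$, independently. The expected rank is at least $w_1p_1r$: choose a column basis for the kept rows and count its kept columns. By (R1),

$$\sum_{i\in Z_0}r_i\ge\tfrac12\eta w_1p_1rn-o(n)>n,$$

a contradiction.

*Step 2: bounded rank.* Take a largest nonsingular $H[J_1,J_2]$ with disjoint index sets, possibly empty. Its size is below $r$. By maximality, for distinct $i,l\notin J_1\cup J_2$,

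$$H_{il}=H[i,J_2]\,H[J_1,J_2]^{-1}H[J_1,l].$$

Choose the diagonal of $H$ so that this also holds for $i=l$. Then $H$ agrees with a matrix of rank below $r$ outside at most $2r$ rows and $2r$ columns. So $\operatorname{rank}H\le5r$.

*Step 3: localization.* For $e=1,2,3$ put $\tilde\Gamma_e=\Gamma_e-\Gamma_K$ and

$$D_e=H\tilde\Gamma_e+\tilde\Gamma_eH^\top+[e=1]\,ss^\top .$$

Each $D_e$ has rank at most $R=10r+1$. It vanishes on every pair that is clean in both $e$ and $K$. Let $2c>0$ be the probability of that event.

Suppose $D_e[a_t,b_t]\ne0$ for at least $c^{-R}\log^2n$ disjoint pairs $a_tb_t$. By (R2), some $a_t$ has $D_e[a_t,b_{t'}]=0$ for a fraction at least $c$ of the indices $t'$. Select that $t$, keep only those $t'$, and repeat. After $R$ rounds, select any remaining index. This gives a nonsingular triangular submatrix of size $R+1$, which is impossible.

So a maximal family of disjoint nonzero pairs has size $O(\log^2n)$. Outside its nodes $D_e$ is diagonal, with at most $R$ nonzero entries. Hence there is a set $Z$ of size $O(\log^2n)$ such that

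$$h_i\tilde\Gamma_e[\cdot,j]+h_j\tilde\Gamma_e[\cdot,i]=-[e=1]\,s_is_j\qquad(i,j\notin Z;\ e=1,2,3),\tag{2}$$

including the case $i=j$.

*Step 4: (2) forces $h_i=0$ for all $i\notin Z$.* Over $\mathbb C$, a suitable $s$ exists exactly when the left side of (2) is the zero matrix for $e=2,3$ and has rank at most one for $e=1$. These conditions are homogeneous in $(h_i)_{i\notin Z}$. By projective elimination, the $\Gamma$ that admit a nonzero solution form an algebraic set defined over $\mathbb Q$. It is enough to find one $\Gamma$ outside it.

By (R1), we can give each $z\in Z$ two *partners* outside $Z$, all distinct, that are confounded with $z$ in experiments 1, 2 and 3. Write $z(j)$ for the node whose partner is $j$. Set $\Gamma_K=0$. In experiments 1, 2 and 3 keep only the entries

$$\omega_j=(\Gamma_e[j,j])_{e\le3},\qquad\gamma_j=(\Gamma_e[z(j),j])_{e\le3},$$

chosen as generic vectors in three dimensions. Then (2) reads

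$$H_{ij}\omega_j+H_{ji}\omega_i+H_{i,z(j)}\gamma_j+H_{j,z(i)}\gamma_i=-s_is_j\,(1,0,0),$$

where a $\gamma$-term is absent if its index is not a partner.

Taking $i=j$ gives $s_i=0$ and $H_{ii}=0$, and also $H_{i,z(i)}=0$ if $i$ is a partner. So all right sides vanish. If $i\ne j$ and $i$ is not a partner, at most three vectors occur. They are independent, so their coefficients vanish.

Now let $i$ range over the partners of $z$, and $j$ over those of $z'\ne z$. Taking determinants with $\omega_i,\omega_j$ gives four equations in four unknowns:

$$H_{iz'}\det(\omega_i,\omega_j,\gamma_j)+H_{jz}\det(\omega_i,\omega_j,\gamma_i)=0 .$$

Each $\gamma$ enters through two independent linear forms, so the eight coefficients can be prescribed arbitrarily. One choice makes the system a permutation matrix, so it is generically nonsingular. All $\gamma$-terms therefore vanish. Then $H_{ij}=H_{ji}=0$ for partners as well, which proves the claim.

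*Step 5.* The rows outside $Z$ are zero. Lemma 3 shows that the rows in $Z$ have no nonzero off-diagonal entries. $\square$

### Theorem 3, part 1: conclusion

Lemma 2 with $Z=\emptyset$ shows that generic $\Gamma$ is rigid. Let $B'$ cost at most as much as $B$, and take $S$ and $L'$ from Lemma 1. We must show that $S$ is monomial.

*The columns of $S$ are sparse.* Let $s$ be a column. By (1) and Lemma 4, $(ss^\top)^{(1)}\in L$. So the support of $s$ contains no pair usable in experiment 1. By (R2), it has fewer than $2\lceil\log^2n\rceil$ elements.

*We have $SL'S^\top=L$.* The space $L'$ is spanned by certain tuples $(\mathbf 1_u\mathbf 1_v^\top+\mathbf 1_v\mathbf 1_u^\top)^{(f)}$, together with the constant tuples in the general model. Constant tuples map into $L$. Each other generator maps to some $\Delta^{(f)}$, with $\Delta$ supported on $Z\times Z$ and $|Z|\le4\lceil\log^2n\rceil$.

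By (1), $H\cdot\Gamma+\Delta^{(f)}\in L$ for some $H$. The matrix $\Delta$ enters none of the equations in Lemmas 2 and 3 for this $Z$. Applying them in turn shows that $H$ is diagonal, so $\Delta^{(f)}\in L$. Thus $SL'S^\top\subseteq L$, and the dimensions are equal.

*The matrix $S$ is monomial.* Let $\mathcal G$ be the graph of pairs that are not usable in experiment 1, and define $\mathcal G'$ likewise for $L'$. Then $(xx^\top)^{(1)}\in L$ exactly when the support of $x$ is a clique of $\mathcal G$. The same holds for $L'$ and $\mathcal G'$.

So $S$ maps the union of the coordinate subspaces of the maximal cliques of $\mathcal G'$ onto the corresponding union for $\mathcal G$. A real vector space is not a finite union of proper subspaces. Hence $S$ maps these subspaces onto one another, and likewise their intersections.

By (R1), for any $l\ne i$ some third node is adjacent to $i$ but not to $l$ in $\mathcal G$. The maximal cliques containing $i$ therefore intersect in $\{i\}$. It follows that $S^{-1}\mathbf 1_i$ spans a coordinate subspace for every $i$. So $S$ is monomial, and $B'=B$ by Lemma 1. $\square$
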